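# Macroscopic quantum Wasserstein distances from low-weight errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamming distance has two standard quantum counterparts: the weight of an operator, used in error correction, and the quantum Wasserstein distance of order 1. We determine how far the first controls the second. Suppose that $n$ qubits interact with an environment, with which they may be entangled, through a Hamiltonian of norm one and weight $k$. We prove that the largest possible Wasserstein speed of their state is $\Theta(n^{j/(j+1)})$, where $j=\lceil k/2\rceil$. For qudits of unrestricted dimension it is $\Theta(n^{k/(k+1)})$. All constants are absolute. Motion over distances of order $n$ in unit time therefore begins at weight $\Theta(\log n)$, and this threshold is the same without an environment. Unitary errors behave similarly. A unitary of weight $O(\log n)$ on qudits of large dimension can move a pure state by $\Omega(n)$, and so can a unitary of weight $n^{\varepsilon}$ on qubits, for every fixed $\varepsilon>0$. As an application, we find pure $n$-qubit states at distance $\Omega(n)$ which no distance operator separates by more than $O(\log n)$.

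## 1. Introduction

The Hamming distance underlies both coding theory and optimal transport on product spaces. Classically the two uses agree: a random error which changes at most $k$ symbols moves every distribution by at most $k$ in Wasserstein distance. In the quantum setting the two subjects have developed separate generalisations.

In error correction, an operator has *weight* at most $k$ if it is a linear combination of operators acting on at most $k$ qudits each [KLV00]. This is the quantum Hamming metric of Kuperberg and Weaver [KW12]. It defines the Hamming neighbourhoods of a subspace [OW09], and the *distance operators* which measure how far a state lies from that subspace [EH17].

In optimal transport, the standard generalisation is the norm $\|\cdot\|_{W_1^H}$ of De Palma, Marvian, Trevisan and Lloyd [DMTL21]. It is often read as the number of qudits in which two states differ, for example in the theory of almost i.i.d. sources [GDL26]. Beatty and Stilck França [BS24] use it as a metric on pure states to define distances $W_p^H$ of every order. They show that random states are far apart in this norm although they are locally indistinguishable, and they ask what its Lipschitz observables detect. For random states they give an explanation through distance operators: one state cannot be reached from the other by an operator of low weight.

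In this work we show that this explanation fails in general, and we find the exact extent of the failure. Let $v_{n,d}(k)$ be the largest speed at which a Hamiltonian of norm one and weight $k$ can move the state of $n$ qudits of dimension $d$, allowing an entangled environment. The classical picture suggests a value of order $k$. We prove that, uniformly in $k$,

$$v_{n,2}(k)=\Theta\big(n^{1-1/(\lceil k/2\rceil+1)}\big),\qquad \sup_d v_{n,d}(k)=\Theta\big(n^{1-1/(k+1)}\big).$$

So the speed is $o(n)$ whenever $k=o(\log n)$, and it reaches the order of the diameter $n$ at logarithmic weight.

We then remove the environment. A Hamiltonian of norm one and weight $O(\log n)$ on $n$ qubits can move a pure state by $\Omega(n)$ in unit time. We also construct errors which are both exactly unitary and exactly of low weight, as in the usual model of adversarial noise. On qudits of large dimension, weight $O(\log n)$ suffices for a displacement $\Omega(n)$. On qubits, weight $n^\varepsilon$ suffices, with a constant depending on $\varepsilon$. These examples involve pure states, so they apply to every $W_p^H$.

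Finally, we give two applications. The distance dual to the Lipschitz constant of Kuperberg and Weaver can be smaller than $\|\cdot\|_{W_1^H}$ by a factor of order $n/\log n$, and by no more. And a stored bit can approximately survive adaptive access to a linear number of qudits, yet be flipped with certainty by a single low-weight error.

## 2. Basic concepts and notation

All Hilbert spaces are finite-dimensional, $\|\cdot\|$ is the operator norm, and $\log$ is in base 2. Identity tensor factors are omitted. The letters $c,C$ denote positive absolute constants which may change from line to line.

### 2.1 The $W_1^H$ distance

Let $\mathcal H=(\mathbb C^d)^{\otimes n}$. We take the dual formulation [DMTL21, Propositions 8 and 9] as our definition:

$$\|O\|_L=2\max_i\min_{O'}\|O-O'\|,\qquad \|\rho-\sigma\|_{W_1^H}=\max_{\|O\|_L\le1}\operatorname{Tr}[O(\rho-\sigma)].$$

Here $O$ and $O'$ are Hermitian, and $O'$ acts trivially on qudit $i$. We write $d_H(\psi,\varphi)$ for the distance between pure states. On pure states, every $W_p^H$ equals $d_H$ [BS24].

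Let $\mathcal T_i$ be the average over conjugations by unitaries on qudit $i$. It is a contractive projection onto the operators acting trivially on that qudit, so

$$\max_i\|O-\mathcal T_iO\|\le\|O\|_L\le2\max_i\|O-\mathcal T_iO\|. \tag{1}$$

In particular, $O$ lies within $n\|O\|_L$ of a multiple of the identity.

When $d=2^D$, we view a qudit as $D$ qubits, and $\mathcal T_i$ is also the average over Pauli conjugations. The computational basis of $a$ qudits is labelled by strings $x\in(\mathbb F_2^D)^a$. We write $|x|$ for the number of nonzero sites, and $X^u|x\rangle=|x+u\rangle$.

### 2.2 Weight

Let $\mathcal V_k$ be the span of the operators on $\mathcal H$ which act on at most $k$ qudits. Given an environment $\mathcal E$, an operator on $\mathcal H\otimes\mathcal E$ has **weight at most $k$** if it lies in $\mathcal V_k\otimes\mathcal B(\mathcal E)$. Such an operator decomposes as

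$$H=\sum_{|S|\le k}H_S,\qquad H_S=\prod_{i\in S}(\mathrm{id}-\mathcal T_i)\prod_{i\notin S}\mathcal T_i\,(H),$$

where $H_S$ acts only on $S$ and $\mathcal E$.

**Lemma 1.** *If $H$ has weight at most $k$ and $\|H\|\le1$, then for all scalars $\lambda_0,\dots,\lambda_k$,*
$$\Big\|\sum_S\lambda_{|S|}H_S\Big\|\le14^k\max_s|\lambda_s|.$$

*Proof.* For $z\in[0,1]$, the polynomial $H(z)=\sum_Sz^{|S|}H_S$ is the image of $H$ under a product of depolarising maps, so $\|H(z)\|\le1$. The Bernstein–Walsh inequality says that a polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded by $\max_\pm|w\pm\sqrt{w^2-1}|^k$ at $w\in\mathbb C$. Applied to matrix elements with $w=2z-1$, it gives $\|H(z)\|\le7^k$ for $|z|=1$. By Cauchy's formula, each of the $k+1\le2^k$ coefficients of $H(z)$ has norm at most $7^k$. ∎

### 2.3 Codes and random matrices

We use two known results.

**Good codes** [CS96]. For every $\ell\ge1$ there is a stabiliser code which encodes $\ell$ qubits into at most $C\ell$ qubits with distance at least $2\ell+1$.

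**Gaussian sums** ([HT99], in the form of [Pis14, Corollary 4.5]). Let $G_\alpha$ be independent $N\times N$ GUE matrices with $\mathbb E\operatorname{Tr}G_\alpha^2=N$. For Hermitian $K\times K$ matrices $A_\alpha$,

$$\mathbb E\Big\|\sum_\alpha A_\alpha\otimes G_\alpha\Big\|\le C\Big(1+\sqrt{\tfrac{\log K}{N}}\Big)\Big\|\sum_\alpha A_\alpha^2\Big\|^{1/2}. \tag{2}$$

The cited statement concerns matrices with i.i.d. complex Gaussian entries. Taking Hermitian parts gives (2).

## 3. Motivations and definitions

A channel acting on $k$ fixed qudits moves any state by at most $2k$ [DMTL21, Corollary 2]. An operator of weight $k$ may instead involve all sets of $k$ qudits coherently. The following quantity measures the effect of this.

**Definition 2.** The **speed limit** $v_{n,d}(k)$ is the least constant $v$ such that

$$\big\|\operatorname{Tr}_{\mathcal E}[e^{-itH}\omega e^{itH}]-\operatorname{Tr}_{\mathcal E}\,\omega\big\|_{W_1^H}\le v\,|t|\,\|H\|$$

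for every environment $\mathcal E$, Hamiltonian $H$ of weight at most $k$, state $\omega$ on $\mathcal H\otimes\mathcal E$ and time $t$.

The expectation of $O$ changes at rate $\langle i[H,O]\rangle$, and we may start in an extremal eigenvector of $i[H,O]$. Hence

$$v_{n,d}(k)=\sup\big\{\|[O,H]\|:\ \|O\|_L\le1,\ H=H^\dagger\in\mathcal V_k\otimes\mathcal B(\mathcal E),\ \|H\|\le1\big\}, \tag{3}$$

where $O$ acts on $\mathcal H$ alone. Splitting into real and imaginary parts gives

$$\|[O,T]\|\le2v_{n,d}(k)\,\|O\|_L\|T\| \tag{4}$$

for every $T$ of weight at most $k$.

This also covers noise channels. If $\Phi$ has Kraus operators $K_\alpha\in\mathcal V_k$, put $T=\sum_\alpha K_\alpha\otimes|\alpha\rangle\langle0|$. Then $T^\dagger[O,T]=(\Phi^\dagger(O)-O)\otimes|0\rangle\langle0|$, and so

$$\|\Phi(\rho)-\rho\|_{W_1^H}\le2v_{n,d}(k). \tag{5}$$

**Theorem 3.** *For all $1\le k\le n$, with $j=\lceil k/2\rceil$,*

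$$c\,n^{j/(j+1)}\le v_{n,2}(k)\le C\,n^{j/(j+1)},\qquad c\,n^{k/(k+1)}\le\sup_{d\ge2}v_{n,d}(k)\le C\,n^{k/(k+1)}.$$

The next theorem has no environment.

**Theorem 4.** *Let $n\ge2$.*

1. *On $n$ qubits there are a Hamiltonian $H$ of weight at most $C\log n$ with $\|H\|\le1$, and a pure state $\psi$, such that $d_H(\psi,e^{-iH}\psi)\ge cn$.*
2. *On $n$ qudits of some dimension $d\le2^{Cn^3}$ there are a unitary $U$ of weight at most $C\log n$, and a pure state $\psi$, such that $d_H(\psi,U\psi)\ge cn$.*
3. *On $n$ qubits, for every integer $r\ge1$, there are a unitary $U$ of weight at most $(2\log n)^r\,n^{(3/4)^r}$, and a pure state $\psi$, such that $d_H(\psi,U\psi)\ge c^rn$.*

By Theorem 3 and (5), the weight in parts 1 and 2 is optimal up to a constant factor. In part 3, a large fixed $r$ gives weight at most $n^\varepsilon$ for large $n$, with distance at least $c_\varepsilon n$. Taking $r$ of order $\log\log n$ gives weight $2^{O((\log\log n)^2)}$, with distance $n/(\log n)^{O(1)}$.

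### 3.1 Other approaches

Li, Bu, Koh, Jaffe and Lloyd [LBK+22] bound Wasserstein displacement by a circuit cost which sums the strengths of the local terms of a Hamiltonian. That sum can be much larger than the operator norm used here. Recent work on coupling distances [Bor25, Mil26, GJY26] concerns the triangle inequality, which is a separate question.

The closest earlier work is in query complexity. Ambainis and Belovs [AB23] construct partial Boolean functions of degree $O(\log n)$ and quantum query complexity $\tilde\Omega(n^{1/3})$. Combined with Lemma 7 below, their adversary matrix gives a speed of $\tilde\Omega(n^{1/3})$ at logarithmic weight.

Our observables are modelled on adversary matrices, and the concatenation in Section 5.3 is modelled on their composition [HLŠ07]. The linear cutoff and the exponent $k/(k+1)$ appear in the $k$-sum lower bound of Belovs and Špalek [BŠ13]. Replacing many variables by overlapping parities of a few is an idea of Razborov [Raz16]. Our upper bounds start from the relation between commutators and added noise studied by Janssens [Jan17].

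## 4. General properties

In this section we prove the upper bounds of Theorem 3. The idea is to leak a small fraction $q$ of the system into an ancilla and to estimate $H$ there. A Lipschitz observable changes little under the leak, and it commutes with every operator on the ancilla.

Let $V=V_1\otimes\dots\otimes V_n$, where the isometries $V_i:\mathbb C^d\to\mathbb C^d\otimes\mathcal A_i$ have the form

$$V_i=\sqrt{1-q}\;\mathbb I\otimes|0\rangle+\sqrt q\;V_i',$$

and $V_i'$ is an isometry into $\mathbb C^d\otimes|0\rangle^\perp$.

**Lemma 5.** *Let $\|O\|_L\le1$ and $\|H\|\le1$. Suppose that $\hat H$ is Hermitian, acts only on the ancillas and $\mathcal E$, and satisfies $V^\dagger\hat HV=H$. Then*
$$\|[O,H]\|\le2qn+2\sqrt{qn}\,\|\hat HV\|.$$

*Proof.* For each $i$, the observable $O$ is within $1/2$ of an operator acting trivially on qudit $i$. Hence $\|OV_i'-V_i'O\|\le1$, which gives

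$$\|V_i^\dagger OV_i-O\|\le q,\qquad\|OV_i-V_iO\|\le\sqrt q.$$

Telescoping the first bound gives $\|V^\dagger OV-O\|\le qn$.

Let $\Pi_i=V_iV_i^\dagger$ and $\Pi=VV^\dagger=\prod_i\Pi_i$. Since $(\mathbb I-\Pi_i)V_i=0$, the second bound gives $\|(\mathbb I-\Pi_i)OV\|\le\sqrt q$. The projectors $\Pi_i$ commute, so $\mathbb I-\Pi\le\sum_i(\mathbb I-\Pi_i)$. Therefore $\|(\mathbb I-\Pi)OV\|\le\sqrt{qn}$.

Finally, $O$ commutes with $\hat H$, so

$$0=V^\dagger[O,\hat H]V=[V^\dagger OV,H]+V^\dagger O(\mathbb I-\Pi)\hat HV-V^\dagger\hat H(\mathbb I-\Pi)OV.$$

The claim follows from the triangle inequality. ∎

It remains to find an estimator $\hat H$ with a small second moment.

**Proposition 6.** *Let $H$ be Hermitian of weight at most $k$, with $\|H\|\le1$, and let $0<q\le1/2$. Put $\kappa=\lceil k/2\rceil$ if $d=2$, and $\kappa=k$ otherwise. There are $V$ and $\hat H$ as in Lemma 5 with*
$$\|\hat HV\|^2\le(\beta/q)^\kappa,\qquad\beta=18\cdot56^4.$$

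*Proof for $d>2$.* Take $\mathcal A_i=\mathbb C|0\rangle\oplus\mathbb C^d$. Let $V_i'$ move the qudit into the second summand and leave a fixed state in its place. The ancilla then holds a random set $A$ of qudits, each present independently with probability $q$. On the sector belonging to $A$, let $\hat H$ act as

$$\hat H_A=\sum_{S\subseteq A}q^{-|S|}H_S.$$

Then $V^\dagger\hat HV=\mathbb E_A\hat H_A=H$, and

$$V^\dagger\hat H^2V=\mathbb E_A\hat H_A^2=\sum_{S,S'}q^{-|S\cap S'|}H_SH_{S'}=\sum_{|F|\le k}\Big(\frac1q-1\Big)^{|F|}\Big(\sum_{S\supseteq F}H_S\Big)^2.$$

Each square on the right is positive. The sum is therefore at most $q^{-k}$ times its value at $q=1/2$. At $q=1/2$, the operator $\hat H_A$ is obtained from $\sum_S2^{|S|}H_S$ by applying $\mathcal T_i$ for all $i\notin A$, so Lemma 1 bounds its norm by $28^k$. Thus $\|\hat HV\|^2\le(28^2/q)^k$. ∎

For qubits, a coherent estimator pays for only half of the sites in each term. This case is proved in Appendix A.

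*Proof of the upper bounds in Theorem 3.* Set $q=\beta n^{-1/(\kappa+1)}$. If $q\le1/2$, Lemma 5 and Proposition 6 give

$$\|[O,H]\|\le(2\beta+2\sqrt\beta)\,n^{\kappa/(\kappa+1)}.$$

If $q>1/2$, the remark after (1) gives $\|[O,H]\|\le2n\le4\beta n^{\kappa/(\kappa+1)}$. Now apply (3). ∎

## 5. Special instances

### 5.1 Lipschitz observables from codes

A Lipschitz observable must nearly commute with all single-qudit operators. The next lemma reduces this requirement to the shifts on a chosen set of qudits, which we call **ports**. A code hides everything else.

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Let $d=2^D$, and let $\Gamma$ be an observable on $\ell$ qudits, the first $a$ of which are ports. Suppose that $\|\Gamma\|\le\ell$, and that $\|[\Gamma,X^e]\|\le1$ for every shift $X^e$ of a single port. Then for every $n\ge C_0\ell$ there are an isometry $J$ into $n$ qudits and an observable $O$ such that*

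$$\|O\|_L\le2,\qquad\|O\|\le\|\Gamma\|,\qquad OJ=J\Gamma,\qquad X^uJ=JX^u\quad\text{for all }u\in(\mathbb F_2^D)^a.$$

*Proof.* Take $D$ parallel copies of the code of Section 2.3. They give an encoding $J_0$ of $\ell$ qudits into at most $C\ell$ qudits. Any Pauli operator on at most $2\ell$ of these qudits with zero syndrome acts on the code as a scalar.

For each syndrome $\eta$, choose a Pauli operator $E_\eta$ with that syndrome acting on the least possible number $w(\eta)$ of qudits, with $E_0=\mathbb I$. The isometries $J_\eta=E_\eta J_0$ have orthogonal ranges. Put $\phi(\eta)=(1-w(\eta)/\ell)_+$. Place $a$ new qudits in front of the code block, and define

$$J=d^{-a/2}\sum_z|z\rangle\otimes J_0X^z,\qquad O=\sum_z|z\rangle\langle z|\otimes\sum_\eta\phi(\eta)\,J_\eta X^z\Gamma X^zJ_\eta^\dagger,$$

where $z$ ranges over $(\mathbb F_2^D)^a$. The two intertwining identities and the bound on $\|O\|$ follow directly. By (1), it remains to show that $\|POP^\dagger-O\|\le1$ for every single-qudit Pauli operator $P$.

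On a new qudit, diagonal Pauli operators commute with $O$. A shift $X^e$ replaces $\Gamma$ by $X^e\Gamma X^e$, which changes $O$ by at most $1$.

On the code block, let $P$ have syndrome $\theta$. Then $|w(\eta+\theta)-w(\eta)|\le1$ for all $\eta$. If $\phi(\eta)>0$, the operator $E_{\eta+\theta}^\dagger PE_\eta$ has zero syndrome and acts on at most $2\ell$ qudits. So $PJ_\eta$ equals $J_{\eta+\theta}$ up to a phase. Conjugation by $P$ therefore replaces $\phi(\eta)$ by $\phi(\eta+\theta)$, which changes $O$ by at most $\|\Gamma\|/\ell\le1$.

Any remaining qudits are left idle. ∎

### 5.2 Random interactions

We now couple shifts of the ports to independent random matrices on the environment. The observable uses the conjugate matrices on a hidden reference system, which is entangled with the environment.

**Lemma 8.** *Let $d=2^D$, $a\ge4$ and $2k\le m\le a$. Let $u_1,\dots,u_M\in(\mathbb F_2^D)^a$ be distinct strings with $|u_\alpha|=k$. Let $g_\alpha:(\mathbb F_2^D)^a\to[-1,1]$ satisfy*

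$$g_\alpha(0)=1,\qquad g_\alpha(x+u_\alpha)=-g_\alpha(x).$$

*Suppose that, whenever $|x|\le m$ and $|e|=1$, we have $g_\alpha(x+e)\ne g_\alpha(x)$ for at most a fraction $2/m^2$ of the indices $\alpha$.*

*Then $v_{n,d}(k)\ge cm$ for all $n\ge2C_0a$, and this is witnessed in (3) with an environment of $\lceil\log a\rceil+1$ qudits.*

*Proof.* Put $\chi(x)=(1-|x|/m)_+$ and define

$$b_\alpha(x)=g_\alpha(x)\chi(x)\chi(x+u_\alpha),\qquad B_\alpha|x\rangle=i\,b_\alpha(x)\,|x+u_\alpha\rangle.$$

Since $b_\alpha(x+u_\alpha)=-b_\alpha(x)$, each $B_\alpha$ is a Hermitian contraction. For $|e|=1$, the operator $(X^eB_\alpha X^e-B_\alpha)^2$ is diagonal, with entries $|b_\alpha(x+e)-b_\alpha(x)|^2$. Also,

$$|b_\alpha(x+e)-b_\alpha(x)|\le\chi(x)\,|g_\alpha(x+e)-g_\alpha(x)|+2/m.$$

The hypothesis therefore gives

$$\frac1M\Big\|\sum_\alpha(X^eB_\alpha X^e-B_\alpha)^2\Big\|\le\frac{24}{m^2}. \tag{6}$$

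Let the reference $\mathcal R$ and the environment $\mathcal E$ each consist of $\lceil\log a\rceil+1\le a$ qudits. Their common dimension $N$ is at least $aD$. With GUE matrices $G_\alpha$, set

$$\Gamma=\frac1{\sqrt M}\sum_\alpha B_\alpha\otimes\overline{G_\alpha}^{\,\mathcal R},\qquad H=\frac1{\sqrt M}\sum_\alpha X^{u_\alpha}\otimes G_\alpha^{\mathcal E}.$$

Apply (2) to $\Gamma$, to $H$, and to the direct sum of the operators $X^e\Gamma X^e-\Gamma$ over all $|e|=1$. In each case the coefficients have dimension $K\le ad^{a+1}$, so $\log K\le3N$. Using (6), we obtain

$$\mathbb E\Big[\|\Gamma\|+\|H\|+m\max_{|e|=1}\|[\Gamma,X^e]\|\Big]\le C. \tag{7}$$

The variable $\zeta=(MN)^{-1}\sum_\alpha\operatorname{Tr}G_\alpha^2$ has mean $1$ and variance $2/(MN^2)\le1/8$. So $\zeta\ge1/2$ with probability at least $1/2$. By Markov's inequality, we can fix a realisation in which $\zeta\ge1/2$ and the bracket in (7) is at most an absolute constant $C_1$.

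Let $\xi=|0\rangle\otimes\Omega$, where $\Omega$ is the standard maximally entangled vector of $\mathcal R\otimes\mathcal E$. Since the $u_\alpha$ are distinct,

$$\langle0|B_\alpha X^{u_{\alpha'}}|0\rangle=-i(1-k/m)\,\delta_{\alpha\alpha'}.$$

Moreover, $\langle\Omega|\overline{G_\alpha}\otimes G_\alpha|\Omega\rangle=\operatorname{Tr}G_\alpha^2/N$. Hence

$$\langle\xi|[\Gamma,H]|\xi\rangle=-2i(1-k/m)\,\zeta,$$

which has modulus at least $1/2$.

Apply Lemma 7 to $m\Gamma/C_1$, padded to $\ell=2a$ qudits. Since $H$ involves only shifts of the ports, we have $[O,H]J=(m/C_1)\,J[\Gamma,H]$. Thus $\|[O,H]\|\ge m/(2C_1)$, while $\|O\|_L\le2$ and $\|H\|\le C_1$. ∎

*Proof of the lower bounds in Theorem 3.* The pair $O=Z_1/2$, $H=X_1$ gives $v_{n,2}(k)\ge1$, so we may assume that $n$ is large. The speed limit is monotone in $k$, and both target expressions lie between $n/2$ and $n$ once $k\ge2\lceil\log n\rceil$. So we may also assume that $k\le2\lceil\log n\rceil$.

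Put $a=\lfloor n/(2C_0)\rfloor$. In both cases below, $m\ge\sqrt a/16\ge2k$. Fix $x$ with $|x|\le m$, and $e$ supported at a single site $i$.

*Qubits.* Let $u_S$ be the indicator of $S$, where $S$ ranges over all sets of $2j-1\le k$ sites. Take

$$g_S(x)=\operatorname{sgn}\big(2j-1-2|S\cap\operatorname{supp}x|\big),\qquad m=a^{j/(j+1)}/16.$$

The value of $g_S$ changes only if $i\in S$ and exactly $j-1$ of the other $2j-2$ sites of $S$ lie in $\operatorname{supp}x$. The fraction of such sets is at most

$$\frac{2j-1}a\binom{2j-2}{j-1}\Big(\frac{2m}a\Big)^{j-1}\le\frac{16^j\,m^{j-1}}{a^j}\le\frac1{m^2}.$$

Lemma 8 applies with weight $2j-1$.

*Large dimension.* Let $S$ range over all $M=\binom ak$ sets of $k$ sites. Choose $D$ with $2^D>M$, and give the sets distinct nonzero labels $\nu_S\in\mathbb F_2^D$. Let $u_S$ equal $\nu_S$ on $S$ and zero elsewhere. Take

$$g_S(x)=\mathbf 1[x_l=0\text{ for some }l\in S]-\mathbf 1[x_l=\nu_S\text{ for some }l\in S],\qquad m=a^{k/(k+1)}/16.$$

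Adding $u_S$ exchanges the two indicators, as required. When we add $e$, the first indicator changes only if $i\in S$ and $S\setminus\{i\}\subseteq\operatorname{supp}x$. The second changes only if $\nu_S\in\{x_i,x_i+e_i\}$. The fraction of affected sets is at most

$$\frac ka\Big(\frac{2m}a\Big)^{k-1}+\frac2M\le\frac2{m^2}.$$

Here we used $M=a$ for $k=1$, and $M\ge\binom a2$ otherwise. Lemma 8 applies again. ∎

### 5.3 Unitary errors

The exponential of a low-weight Hamiltonian need not have low weight. To obtain unitaries which do, we replace the random matrices by anticommuting ones. This needs a much larger reference system, whose cost we then spread out by concatenation.

**Definition 9.** A **gadget** of size $s$, weight $w$ and strength $h$ has at most $s$ qubits, divided into ports $\mathcal P$, a hidden register $\mathcal R$ and an auxiliary register $\mathcal E$. It carries anticommuting Hermitian unitaries $\bar X,\bar Z$ on $\mathcal P\otimes\mathcal R$, a Hermitian unitary $U$ on $\mathcal P\otimes\mathcal E$, and a unit vector $\xi$, such that:

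1. $U$ is a linear combination of Pauli strings which act on at most $w$ qubits, counting those of $\mathcal E$, and contain only $\mathbb I$ and $X$ on the ports;
2. $[\bar X,X_i]=0$ and $\|[\bar Z,X_i]\|\le2/h$ for every port $i$;
3. $\bar Z\xi=\xi$ and $U\xi=\bar X\xi$.

Conditions 1 and 2 imply that $U$ commutes with $\bar X$. A single port with $U=\bar X=X$, $\bar Z=Z$ and $\xi=|0\rangle$ is a gadget with $s=w=h=1$.

In constructing a gadget, we do not need to make $\bar Z$ unitary by hand.

**Lemma 10.** *Suppose that all the data of a gadget except $\bar Z$ are given. Let $G$ be an observable on $\mathcal P\otimes\mathcal R$ which anticommutes with $\bar X$, fixes $\xi$, and satisfies $\|[G,X_i]\|\le\delta$ for every port $i$. Then adding one hidden qubit gives a gadget of strength $2/(\pi\delta)$.*

*Proof.* Replace $\xi$ by $\xi\otimes|0\rangle$ and $\bar X$ by $\bar X\otimes Z$, and put

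$$\bar Z=\sin(\pi G/2)\otimes Z+\cos(\pi G/2)\otimes X.$$

This is a Hermitian unitary which fixes $\xi\otimes|0\rangle$. It anticommutes with $\bar X\otimes Z$, because the sine is odd and the cosine is even. Finally, $\|[e^{itG},X_i]\|\le|t|\delta$ gives $\|[\bar Z,X_i]\|\le\pi\delta$. ∎

For example, take $s-1$ ports in the state $|0\cdots0\rangle$, with $U=\bar X=X^{\otimes(s-1)}$ and $G=\frac1{s-1}\sum_iZ_i$. This gives the **repetition gadget**, of size $s$, weight $s-1$ and strength $(s-1)/\pi$. The next gadget has strength exponential in its weight.

**Proposition 11.** *For all sufficiently large $a$ there is a gadget with $a$ ports, size $33a^4$, weight $8\lceil\log a\rceil$ and strength $ca$.*

*Proof.* Put $k=4\lceil\log a\rceil$, $M=2^k$ and $m=a/256$. Then $a^4\le M\le16a^4$. We identify bit strings with their supports.

*Choice of shifts.* Choose $u_1,\dots,u_M\in\mathbb F_2^a$ independently and uniformly among the strings of weight $k$. For a fixed $x$ with $|x|\le m$,

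$$\mathbb P\big[|x\cap u_\alpha|\ge k/4\big]\le2^k(m/a)^{k/4}=1/M.$$

The probability that this happens for at least $a$ indices is at most $\binom Ma M^{-a}\le1/a!$. Since $2^a<a!$, we can fix the strings so that

$$\#\{\alpha:|x\cap u_\alpha|\ge k/4\}<a\qquad\text{whenever }|x|\le m. \tag{8}$$

*The unitaries.* We use a binary form of the tree construction of [JKMN20]. Place a qubit at each of the $M-1$ internal vertices of a binary tree of depth $k$. For a leaf $\alpha$, let $\gamma_\alpha$ act by $X$ or $Z$ at each ancestor, according as the path to $\alpha$ turns left or right there. These real symmetric Pauli strings have weight $k$. Any two anticommute, since they carry different non-identity letters only at their last common ancestor.

Let $\mathcal R$ and $\mathcal E$ be two copies of this register, with maximally entangled vector $\Omega$. Set

$$\bar X=\frac1{\sqrt M}\sum_\alpha X^{u_\alpha}\otimes\gamma_\alpha^{\mathcal R},\qquad U=\frac1{\sqrt M}\sum_\alpha X^{u_\alpha}\otimes\gamma_\alpha^{\mathcal E},\qquad\xi=|0\rangle\otimes\Omega.$$

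By anticommutation, $\bar X$ and $U$ are Hermitian unitaries. Moreover, $U$ has weight $2k$, the operator $\bar X$ commutes with every $X_i$, and $U\xi=\bar X\xi$.

*A bounded observable.* Define

$$\tau(y)=2(1-2|y|/k)_+-(1-4|y|/k)_+,\qquad f(y)=\tau(y-3k/4)-\tau(y+3k/4).$$

The function $f$ is odd, bounded by $1$, and equal to $1$ on $[k/2,k]$. Each tent function $(1-|y|/b)_+$ is the Fourier transform of a probability measure. Hence $f(y)=\int e^{ity}\,d\mu(t)$ for a complex measure $\mu$ of total variation at most $6$.

Let $\mathsf N|x\rangle=|x|\,|x\rangle$ and put

$$Y_0=i\int e^{it\mathsf N}\bar Xe^{-it\mathsf N}\,d\mu(t)=\frac i{\sqrt M}\sum_{\alpha,x}g_\alpha(x)\,|x+u_\alpha\rangle\langle x|\otimes\gamma_\alpha^{\mathcal R},$$

where $g_\alpha(x)=f(k-2|x\cap u_\alpha|)$. Then $Y_0$ is Hermitian and $\|Y_0\|\le6$. Let $\chi$ be the function of $\mathsf N$ which equals $1$ up to $m/4$, vanishes from $m/2$ onwards, and is linear in between. Put $Y=\chi Y_0\chi$.

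*The commutator bound.* View $\chi(X_iY_0X_i-Y_0)\chi$ as a block matrix indexed by strings. Column $x$ vanishes unless $|x|<m/2$. In that case (8) applies both to $x$ and to the string $x'$ obtained by flipping bit $i$. So $g_\alpha(x)=g_\alpha(x')=1$ for all but at most $2a$ indices.

The norms of the blocks in each column therefore sum to at most $4a/\sqrt M\le4/a$. The matrix is Hermitian, so the same holds for rows, and the Schur test bounds its norm by $4/a$. Since $\|[\chi,X_i]\|\le4/m$, we conclude that

$$\|[Y,X_i]\|\le\frac4a+\frac{48}m\le\frac Ca.$$

*The eigenvector.* For large $a$ we have $2k\le m/4$, so $\chi$ acts trivially in the following computation. As $f(k)=1$, we have $Y\xi=i\bar X\xi$. Next,

$$Y\bar X\xi=\frac iM\sum_{\alpha,\alpha'}f\big(k-2|u_\alpha\cap u_{\alpha'}|\big)\,|u_\alpha+u_{\alpha'}\rangle\otimes\gamma_\alpha^{\mathcal R}\gamma_{\alpha'}^{\mathcal R}\,\Omega=-i\xi.$$

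Indeed, the terms with $\alpha\ne\alpha'$ cancel in pairs, and $f(-k)=-1$.

Thus the observable $G=\frac i2[Y,\bar X]$ fixes $\xi$. It anticommutes with $\bar X$, and $\|[G,X_i]\|\le C/a$. Lemma 10 now gives a gadget on at most $a+2M\le33a^4$ qubits. ∎

**Lemma 12.** *An outer gadget with $a$ ports and parameters $(s,w,h)$, and an inner gadget with parameters $(s',w',h')$, give a gadget with parameters $(as'+s,\ ww',\ hh')$.*

*Proof.* Replace each outer port $b$ by a copy of the inner gadget, with data $\bar X_b,\bar Z_b,U_b,\xi_b$. The new ports are the ports of these copies. The hidden registers are merged, as are the auxiliary registers.

The substitution $X_b\mapsto\bar X_b$, $Z_b\mapsto\bar Z_b$ defines a unital $*$-homomorphism $\Psi$. Apply it to the outer $\bar X$ and $\bar Z$ to obtain the new ones. To obtain the new $U$, substitute $U_b$ for $X_b$ in the outer $U$. The $U_b$ are Hermitian unitaries on disjoint registers, so the result is a Hermitian unitary. It satisfies condition 1 with weight $ww'$.

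The isometry $|0\rangle\mapsto\xi_b$, $|1\rangle\mapsto\bar X_b\xi_b$ intertwines $Z_b$ with $\bar Z_b$, and $X_b$ with both $\bar X_b$ and $U_b$. The image of the outer $\xi$ under these isometries therefore satisfies condition 3.

For condition 2, let $A$ be an operator on the outer ports and hidden register. Write $A=A_0+Z_bA_1$, where $A_0$ and $A_1$ commute with $X_b$. Then $\|A_1\|=\frac12\|[A,X_b]\|$. If $i$ is a port of copy $b$, then $X_i$ commutes with $\Psi(A_0)$ and $\Psi(A_1)$. Hence

$$\|[\Psi(A),X_i]\|\le\|[\bar Z_b,X_i]\|\,\|A_1\|\le\|[A,X_b]\|/h'.$$

Taking $A=\bar X$ and $A=\bar Z$ finishes the proof. ∎

**Corollary 13.** *There is an absolute constant $c_1\in(0,1)$ such that, for all integers $r\ge0$ and $s\ge2$, there is a gadget of size $s$, strength $c_1^{r+1}s$ and weight at most $(2\log s)^r\,s^{(3/4)^r}$.*

*Proof.* We use induction on $r$, starting from the repetition gadget. For $s$ below any fixed threshold, the one-qubit gadget suffices once $c_1$ is small enough.

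For larger $s$, apply Lemma 12. As the outer gadget, take Proposition 11 with $a=\lfloor s^{1/4}/3\rfloor$. Its weight is at most $2\log s$. As the inner gadget, take the one for $r-1$ of size $s'=\lfloor s^{3/4}\rfloor$.

The resulting size is at most $s/3+33s/81\le s$, and the weight is as claimed. The strength is at least $ca\cdot c_1^rs'\ge c_1^{r+1}s$, provided that $c_1\le c/12$. ∎

## 6. Applications

### 6.1 Macroscopic motion in closed systems

*Proof of Theorem 4.* For bounded $n$, single-qubit examples suffice. So let $n$ be large.

*Part 1.* Use the qubit construction of Section 5.2 on $n'=\lfloor n/2\rfloor$ qubits, with $k=2\lceil\log n'\rceil$. Its environment has $O(\log n)$ qubits. Count these as part of the system, and leave any other qubits idle. We obtain $O$ and $H$ with $\|O\|_L\le1$, $\|H\|\le1$ and $\|[O,H]\|\ge cn$, where $H$ has total weight $O(\log n)$.

To pass to unit time, write $H=\arcsin(\sin H)$. The Taylor coefficients of $\arcsin$ are nonnegative, and $\|[O,A^l]\|\le l\|A\|^{l-1}\|[O,A]\|$. Since $\|\sin H\|\le\sin1$,

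$$\|[O,H]\|\le\frac{\|[O,\sin H]\|}{\cos1}\le2\,\|e^{iH}Oe^{-iH}-O\|.$$

Take $\psi$ to be an extremal eigenvector of $e^{iH}Oe^{-iH}-O$.

*Part 3.* Take the gadget of Corollary 13 with $s=\lfloor n/(C_0+1)\rfloor$, and let $h\le s$ be its strength. Apply Lemma 7 to $\Gamma=\frac h2\bar Z$, padded to $\ell=s$ qubits. Count $\mathcal E$ as part of the system, and put $\psi=J\xi$. By condition 1 we have $UJ=JU$. Hence

$$O\psi=\tfrac h2\,\psi,\qquad OU\psi=-\tfrac h2\,U\psi,\qquad\|O\|\le\tfrac h2,\qquad\|O\|_L\le2. \tag{9}$$

Therefore $d_H(\psi,U\psi)\ge h/2\ge c^rn$.

*Part 2.* Take the gadget of Proposition 11 with $a=\lfloor n/(2C_0+1)\rfloor$ and strength $h=ca\le a$. Let $D=16a^3$. Put each port in its own qudit, whose other qubits are idle. Pack $\mathcal R$ into $a$ qudits and $\mathcal E$ into $a$ more. Lemma 7 with $\ell=2a$ again gives (9). ∎

### 6.2 Distance operators

The distance operator of a nonzero subspace $\mathcal K\subseteq\mathcal H$ is

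$$\Lambda_{\mathcal K}=\sum_{t=0}^{n-1}\big(\mathbb I-\Pi_{\mathcal V_t\mathcal K}\big),$$

where $\Pi_{\mathcal V_t\mathcal K}$ projects onto the span of $\mathcal V_t\mathcal K$. The one-dimensional case is the observable used in [BS24] to separate random states. More generally, the commutation Lipschitz constant of [KW12] and its dual distance are

$$\|O\|_{\rm wt}=\max_{1\le k\le n}\ \max_{T\in\mathcal V_k,\ \|T\|\le1}\frac{\|[O,T]\|}k,\qquad\Delta(\rho,\sigma)=\sup_{\|O\|_{\rm wt}\le1}\operatorname{Tr}[O(\rho-\sigma)].$$

Every distance operator satisfies $\|\Lambda_{\mathcal K}\|_{\rm wt}\le1$. Indeed, an operator $T\in\mathcal V_k$ connects only eigenspaces of $\Lambda_{\mathcal K}$ whose eigenvalues differ by at most $k$. So $e^{it\Lambda_{\mathcal K}}Te^{-it\Lambda_{\mathcal K}}$ is a trigonometric polynomial of degree at most $k$, and Bernstein's inequality bounds its derivative by $k\|T\|$.

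**Theorem 14.** *For all $n,d\ge2$ and all states $\rho,\sigma$,*

$$\frac12\,\Delta(\rho,\sigma)\le\|\rho-\sigma\|_{W_1^H}\le\frac{Cn}{\log n}\,\Delta(\rho,\sigma).$$

*The factor $n/\log n$ is optimal. There are pure $n$-qubit states with $d_H(\psi,\varphi)\ge cn$ and $\Delta(\psi,\varphi)\le C\log n$. For these states,*

$$\big|\langle\psi|\Lambda_{\mathcal K}|\psi\rangle-\langle\varphi|\Lambda_{\mathcal K}|\varphi\rangle\big|\le C\log n\qquad\text{for every nonzero subspace }\mathcal K.$$

*Proof.* By (1) we have $\|O\|_L\le2\|O\|_{\rm wt}$, which gives the first inequality. By (4) and Theorem 3,

$$\|O\|_{\rm wt}\le Cn\,\|O\|_L\,\max_{k\ge1}\frac{n^{-1/(k+1)}}{k+1}\le\frac{Cn}{\log n}\,\|O\|_L,$$

which gives the second.

For optimality, take $\psi$ and $\varphi=e^{-iH}\psi$ from part 1 of Theorem 4. If $\|O\|_{\rm wt}\le1$, the expectations of $O$ in these states differ by at most $\|[O,H]\|\le C\log n$. ∎

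### 6.3 Two models of adversarial noise

An exact quantum code which corrects errors on every set of $k$ qudits also corrects every error of weight $k$. Our examples show that the approximate protection of a bit has no such property.

Consider an adversary with an arbitrary quantum memory, on which it may act freely. An **access** is a unitary $\sum_i|i\rangle\langle i|\otimes U_i$, where the address $i$ is part of the memory, and $U_i$ acts on qudit $i$ and the rest of the memory. The qudit may thus be chosen adaptively and in superposition.

**Corollary 15.** *Store a bit in the states $\psi$ and $U\psi$ constructed for part 2 or part 3 of Theorem 4. There is a fixed measurement which, after any $t$ accesses, recovers the bit with error probability at most $Ct/n$ in part 2, and at most $C^rt/n$ in part 3. After the single error $U$, it returns the wrong bit with certainty.*

*Proof.* With $O$ as in (9), use the measurement $\frac12(\mathbb I\pm2O/h)$. The commutator of $O$ with an access has norm at most $\|O\|_L\le2$. So $t$ accesses change the expectation of $O$ by at most $2t$, and the error probability is at most $2t/h$. The error $U$ exchanges the two states. ∎

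## 7. Conclusion

We have determined the speed limit for interactions of a given weight in the $W_1^H$ distance, both for qubits and for unrestricted local dimension. Low weight rules out macroscopic motion only below the scale $\log n$. As a result, Lipschitz observables can separate states macroscopically even when every distance operator sees only a logarithmic difference.

Two questions remain open. For exactly unitary errors on qubits, we show that a displacement of order $n$ needs weight $\Omega(\log n)$ and is possible at weight $n^\varepsilon$, but we do not know whether logarithmic weight suffices. Also, our sharp exponents for fixed $k$ use an entangled environment, and we have not determined the corresponding exponents for closed systems.

## Appendix A. Proof of Proposition 6 for qubits

Let $j=\lceil k/2\rceil$. Write $\sigma_0,\dots,\sigma_3$ for $\mathbb I,X,Y,Z$, so that $\sigma_a\sigma_b=\omega_{ab}\,\sigma_{a\oplus b}$ for phases $\omega_{ab}$.

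**One site.** Take

$$V_i=\sum_{a=0}^3\sqrt{p_a}\;\sigma_a\otimes|a\rangle,\qquad p_0=1-q,\quad p_1=p_2=p_3=q/3.$$

This has the form required in Lemma 5. For $b\ne0$, define the ancilla operator

$$K_b=\sum_a\omega_{ab}\sqrt{p_a/p_{a\oplus b}}\;|a\rangle\langle a\oplus b|.$$

Then $K_bV_i=V_i\sigma_b$ and $\|K_b\|\le\sqrt{3/q}$. Taking adjoints gives $V_i^\dagger K_b^\dagger V_i=\sigma_b$. Hence

$$K_b^\dagger V_i=V_i\sigma_b+\Theta_b,\qquad\Theta_b=(\mathbb I-\Pi_i)K_b^\dagger V_i,\qquad\|\Theta_b\|\le\sqrt{3/q}. \tag{10}$$

**The estimator.** Expand $H=\sum_PP\otimes A_P$ in Pauli strings of weight $|P|\le k$, with each $A_P$ Hermitian on $\mathcal E$. We identify the letter $P_i$ with its index.

For each $P$, choose $B$ uniformly among the subsets of $\operatorname{supp}P$ of size $\lfloor|P|/2\rfloor$ or $\lceil|P|/2\rceil$. Define

$$\hat P=\mathbb E_B\bigotimes_{i\in B}K_{P_i}^\dagger\bigotimes_{i\in\operatorname{supp}P\setminus B}K_{P_i},\qquad\hat H=\sum_P\hat P\otimes A_P.$$

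The law of $B$ is invariant under complementation, so $\hat H$ is Hermitian.

Let $\lambda(s,u)\in[0,1]$ be the probability that $B$ contains $u$ given sites of a support of size $s$, and set $\lambda(s,u)=0$ for $u>s$. Then $\lambda(s,0)=1$, and $\lambda(s,u)=0$ for $u>j$. Put

$$H^{(u)}=\sum_S\lambda(|S|,u)\,H_S.$$

For a Pauli string $Q$ with support $F$, define a linear map $\partial_Q$ as follows. If $P$ agrees with $Q$ on $F$, then $\partial_QP$ is $P$ with those letters replaced by identities. Otherwise $\partial_QP=0$. Also put $\Theta_Q=\bigotimes_{i\in F}\Theta_{Q_i}\bigotimes_{i\notin F}V_i$. Expanding with (10) gives

$$\hat HV=\sum_{|F|\le j}\ \sum_{\operatorname{supp}Q=F}\Theta_Q\,\partial_QH^{(|F|)}.$$

The terms belonging to different sets $F$ have orthogonal ranges. The term for $F=\emptyset$ is $VH$, and all other terms are annihilated by $V^\dagger$. Thus $V^\dagger\hat HV=H$.

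There are $3^{|F|}$ strings with support $F$. By the Cauchy–Schwarz inequality, every unit vector $\xi$ satisfies

$$\|\hat HV\xi\|^2\le\sum_{u=0}^j\Big(\frac9q\Big)^u\sum_{|Q|=u}\|(\partial_QH^{(u)})\xi\|^2. \tag{11}$$

**The inner sum.** Take independent uniform signs $y_{i,b}$ for $1\le i\le n$ and $1\le b\le3$. Let $\rho_i$ be the qubit state with Bloch vector $(y_{i,1},y_{i,2},y_{i,3})/3$. The unital completely positive map

$$A\longmapsto\tfrac14A+\tfrac34\operatorname{Tr}[\rho_iA]\,\mathbb I$$

sends $4\sigma_b$ to $\sigma_b+y_{i,b}\mathbb I$. The tensor product of these maps therefore sends

$$\sum_S4^{|S|}\lambda(|S|,u)\,H_S\quad\longmapsto\quad\sum_Qy_Q\,\partial_QH^{(u)},\qquad y_Q=\prod_{i\in\operatorname{supp}Q}y_{i,Q_i}.$$

By Lemma 1 the operator on the left has norm at most $56^k$, and hence so does the one on the right. The functions $y_Q$ are orthonormal, so

$$\sum_Q\|(\partial_QH^{(u)})\xi\|^2=\mathbb E_y\Big\|\sum_Qy_Q\,(\partial_QH^{(u)})\xi\Big\|^2\le56^{2k}.$$

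Substituting into (11), and using $k\le2j$ and $j+1\le2^j$, we obtain

$$\|\hat HV\|^2\le(j+1)\,(9/q)^j\,56^{2k}\le(\beta/q)^j.\qquad\blacksquare$$
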